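\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Exact 2-Layer Restricted Boltzmann Machine Representation of Matrix Product States with Logarithmic Hidden Spin Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the size of a 2-layer restricted Boltzmann machine (RBM) that represents a matrix product state (MPS) with $N$ sites, physical dimension $d$ and bond dimension $D$. In the known constructions, the number of hidden spins per site is polynomial in $D$. We prove that $\cO(\log d\,\log(dD))$ hidden spins and weights per site suffice for every uniform MPS with $N\ge dD^3$. The representation is exact and finitely connected, and the MPS tensor enters only through the biases. For MPS built from $p$ different tensors, we determine the optimal size for all $N\ge4\log D$, up to powers of $\log(dD)$: it is $N+D\sqrt{dpN}$ hidden spins and $N+pdD^2$ weights. The lower bounds hold for any number of layers and any connectivity, and they also hold for approximation to arbitrary accuracy. In particular, the exponential saving is impossible for general site-dependent tensors.
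\end{abstract}

\maketitle

\paragraph*{Introduction}

Neural networks \cite{CT} and tensor networks are two widely used ways of writing down quantum many-body wave functions, and it is natural to ask what it costs to convert one into the other. This paper concerns the conversion of a matrix product state (MPS) into a restricted Boltzmann machine (RBM) with several layers. A \emph{$k$-layer RBM} is a function
\begin{equation}\label{eq.RBM}
f(s)=\sum_{h^1,\ldots,h^k}
e^{\,a\cdot s+\sum_{i=1}^k\left(h^{i-1}\cdot W^i h^i+b^i\cdot h^i\right)},
\end{equation}
where (i) $h^0=s$ is the vector of visible spins and $h^i$ is the $i$-th layer of hidden spins; (ii) all spins take the values $0,1$; (iii) the weights $W^i$ and the biases $a,b^i$ are finite complex numbers. We write $M$ for the total number of hidden spins and $E$ for the number of nonzero weights. The RBM represents $\psi$ \emph{exactly} if $\psi$ is a nonzero constant times $f$. An MPS is a wave function
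\begin{equation}\label{eq.MPS}
\psi(S_1,\ldots,S_N)=\Tr\big(A_1^{S_1}A_2^{S_2}\cdots A_N^{S_N}\big),
\end{equation}
where the $A_x^{S}$ are complex $D\times D$ matrices and each $S_x$ consists of $n\ge1$ visible spins, so that $d=2^n$. The MPS is \emph{uniform} if the tensor $A_x$ does not depend on $x$. Throughout, $D\ge2$, logarithms are to base 2 unless written $\ln$, and the constants in $\cO(\cdot)$ are absolute.

Earlier studies related 1-layer RBMs to MPS and found obstructions to representing an MPS with a single layer \cite{Chen,Zheng}. He, Zheng, Bernevig and Sierra \cite{HZBS} showed that two layers suffice to approximate any uniform MPS. Their error is $\cO(N)\epsilon$ for a fixed tensor, and their construction uses $\cO(d^2D^4\log(dD))$ hidden spins per site. For $d=2$, Gao and Duan \cite{GD} use $\cO(D^4)$ hidden spins per site, and Huang and Moore \cite{HM} use $\cO(D^2)$ hidden spins and $\cO(D^2\log D)$ weights per site. Feed-forward networks of size polynomial in $D$ were constructed in Ref.~\cite{Sharir}, and Ref.~\cite{RD} studies the reach of deep Boltzmann machines up to polynomial overhead. The constructions of Refs.~\cite{HZBS,GD,HM} convert the tensors one at a time. Any such method must pay a power of $D$ at each site, because a network that reproduces an arbitrary tensor needs $dD^2$ parameters, and hence at least of order $D\sqrt d$ spins. The purpose of this paper is to remove this power of $D$ by converting many copies of the tensor together, and to determine how much can be saved in this way.

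Sharing one table among many evaluations is known in circuit complexity as mass production \cite{Uhlig,Paul}. It has been applied to quantum circuits \cite{Kretschmer,HKW,Sun}, and sorting networks are an established tool for it \cite{Beals,Sun}. We use this idea together with the simulation of circuits by deep Boltzmann machines \cite{GD}. Further sources are credited where they are used.

\paragraph*{2-Layer RBM for a Uniform MPS}

Our first result applies to long chains.

\begin{theorem}\label{thm.uniform}
Let $N\ge dD^3$. There is a 2-layer RBM with
\begin{equation}
M,\;E=\cO\big(N\log d\,\log(dD)\big)
\end{equation}
and with fixed weights in $\frac{\pi\ii}{2}\mathbb Z$ that represents every uniform MPS with parameters $N,d,D$ exactly, for a suitable choice of its biases. The hidden spins can be placed along the chain so that every connection has range $\cO(dD^3)$.
\end{theorem}

For spin-$\frac12$ chains this is $\cO(\log D)$ hidden spins and weights per site. No assumption such as injectivity is made on the tensor. The construction has three steps. The complete proof is in sections A and B of the supplementary material.

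\paragraph{1. The MPS in Terms of a Histogram:}

Write the virtual indices in binary. One additional summed index makes all entries of the tensor nonzero. The tensor is then a table $e^{\theta(v)}$, indexed by the $K=2^\kappa=\cO(dD^2)$ strings $v$ of $\kappa$ bits. If $u_x$ is the string of indices at site $x$ and $z$ collects all the summed bits, then
\begin{equation}\label{eq.hist}
\psi=\sum_z e^{\sum_x\theta(u_x)}=\sum_z e^{\sum_v c_v\theta(v)},
\end{equation}
where $c_v$ is the number of sites with $u_x=v$. The exponent is linear in the binary digits of the counts $c_v$. If these digits are available as hidden spins, the whole tensor can be stored in their biases.

\paragraph{2. Counting as a 2-layer RBM:}

A sorting network computes the counts for a batch of $K$ sites with $\cO(K\kappa^2)$ Boolean gates. Each gate can be imposed exactly by two spins in the first hidden layer and one in the second. The depth of the circuit does not matter, since all its internal wires lie in the second layer. The cost is thus $\cO(\kappa^2)$ hidden spins per tensor. This step does not use the geometry of the chain. For example, it gives $\cO(\log^2(dD))$ hidden spins per site for a uniform projected entangled pair state on a square lattice with $N\ge dD^4$.

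\paragraph{3. Blocking:}

In one dimension, merging about $\log D/(2\log d)$ neighboring sites into a single tensor changes $\kappa$ only by a constant factor. The cost $\cO(\kappa^2)$ is then shared by all the sites of a block, which gives Theorem~\ref{thm.uniform}.

\paragraph*{Chains of Arbitrary Length}

When $N$ is smaller than $dD^2$, even one histogram is too large to write down. The tensor must then be stored in the weights, whose number can be quadratic in $M$. The next result covers all lengths, and it allows several different tensors.

\begin{theorem}\label{thm.general}
Put $\lambda=\log(dD)$. Every MPS in which at most $p$ different tensors occur is represented exactly by a 2-layer RBM with
\begin{equation}
\begin{split}
M&=\cO\big(\lambda^7N+\lambda^3D\sqrt{dpN}\big),\\
E&=\cO\big(\lambda^7N+\lambda^3pdD^2\big).
\end{split}
\end{equation}
\end{theorem}

For $p=1$, we distribute the $K$ entries of the table over roughly $N$ small tables, and store each entry several times. A circuit sends the strings $u_x$ to these tables so that no table receives two different strings. This has to work for every configuration, since the representation is exact. A table with $Z$ entries costs about $\sqrt Z$ hidden spins, so the total is about $\sqrt{NK}$. Section C of the supplementary material proves the result for general tensor networks.

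\paragraph*{Optimality}

We say that $\psi$ is \emph{approximable with $M$ hidden spins} if it is a limit of constant multiples of RBMs that each have at most $M$ hidden spins. The number of layers, the range of the connections and the size of the weights are unrestricted. Approximability with $E$ weights is defined in the same way. This includes exact representations, and it includes approximations of fixed size and arbitrary accuracy such as those of Ref.~\cite{HZBS}.

\begin{theorem}\label{thm.lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge4\log D$ and $1\le p\le N$, and put $\nu=N/\log D$ and $p'=\min(p,\nu)$. If every MPS with at most $p$ different tensors is approximable with $M$ hidden spins, then
\begin{equation}\label{eq.lowerM}
M\ge c\big(N\log d+D\sqrt{dp'\nu}\big).
\end{equation}
If every such MPS is approximable with $E$ weights, then
\begin{equation}\label{eq.lowerE}
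E\ge c\big(N\log d+p'dD^2\big).
\end{equation}
\end{theorem}

Since $p'\ge p/\log D$, Theorems~\ref{thm.general} and \ref{thm.lower} determine the optimal worst-case sizes:
\begin{equation}\label{eq.tight}
M\approx N+D\sqrt{dpN},\qquad E\approx N+pdD^2 .
\end{equation}
Here $\approx$ hides powers of $\log(dD)$, and no factor that depends on $N$ or $p$. For $p=1$ the density $M/N$ decreases as $D\sqrt{d/N}$ until $N\approx dD^2$, and is polylogarithmic from there on. For $p=N$ it stays at $D\sqrt d$ however long the chain is. The uniformity assumption in Theorem~\ref{thm.uniform} therefore cannot be dropped.

Counting parameters gives only $M\gtrsim D\sqrt{dp}$, which misses a factor $\sqrt N$. We obtain Eq.~\eqref{eq.lowerM} by differentiating the wave function many times with respect to the entries of the tensors. On the RBM side, each derivative inserts a quadratic polynomial in the spins. All derivatives up to order $t$ therefore lie in a space whose dimension is at most the number of monomials of degree at most $2t$. On the MPS side, we find a family for which the derivatives span a large space. The details are in section D of the supplementary material.

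\paragraph*{Conclusion}

We have shown that a uniform MPS on a long spin-$\frac12$ chain is exactly a finitely connected 2-layer RBM with $\cO(\log D)$ hidden spins per site. We have also found the optimal numbers of hidden spins and weights, Eq.~\eqref{eq.tight}, up to powers of $\log(dD)$. Additional layers do not change these numbers.

The results are asymptotic. The unit cell of the RBM in Theorem~\ref{thm.uniform} grows with $D$, and the sorting network of Ref.~\cite{AKS} has a large constant. Batcher's network \cite{Batcher} avoids that constant at the price of one more factor $\log(dD)$. We do not know whether a density independent of $D$ is possible as $N\to\infty$, or whether Eq.~\eqref{eq.lowerM} persists when a fixed loss of fidelity is allowed.

\clearpage
\onecolumngrid
\appendix

\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
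\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{A. Expressing a Boolean Circuit as a 2-Layer RBM}

In this appendix, we reduce the construction of RBMs to the construction of Boolean circuits, and we collect the facts about circuits that are needed later.

\subsection{Conventions}

Circuits are made of two-input NAND gates with unrestricted fan-out. Any other two-input gate, and the constants $0$ and $1$, cost $\cO(1)$ NAND gates. The \emph{wires} of a circuit are its inputs and the outputs of its gates. We identify $\{0,1\}^\kappa$ with $\{0,\ldots,K-1\}$, where $K=2^\kappa$.

\begin{definition}
A \emph{gadget} for a function $\varphi(s)$ of binary variables consists of $X$ auxiliary bits $z$, a circuit with $G$ gates and inputs $(s,z)$, and a complex multilinear polynomial $Q$ of degree at most $2$ in the wires, such that
\begin{equation}
\varphi(s)=\sum_{z\in\{0,1\}^X}\exp Q\big(\mathrm{wires}(s,z)\big).
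\end{equation}
We denote by $J$ the number of terms of degree $2$ in $Q$, and by $Y$ the number of wires that occur in these terms.
\end{definition}

Three rules follow from the definition. A product of functions has a gadget whose parameters $X,G,Y,J$ are at most the sums of those of the factors; we use disjoint auxiliary bits and add the polynomials. Summing over one argument of $\varphi$ increases $X$ by one. Feeding the outputs of a circuit into a gadget adds the gates of that circuit to $G$.

\begin{lemma}\label{lem.compile}
A function with a gadget is represented exactly by a 2-layer RBM with
\begin{equation}
M\le X+3G+3Y,\qquad E\le 6G+3Y+J .
\end{equation}
If $J=0$, the weights lie in $\frac{\pi\ii}{2}\mathbb Z$ and depend only on the circuit.
\end{lemma}

\begin{proof}
Make each auxiliary bit and each gate output a spin of the second hidden layer. Every wire is now a visible spin or a second-layer spin, so it may be coupled to the first layer.

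Consider a gate with inputs $x,x'$ and output $y$, and put $r=x+x'+2y-2\in\{-2,\ldots,2\}$. Then $y=\mathrm{NAND}(x,x')$ if and only if $r\in\{0,1\}$. Two first-layer spins $g,g'$ give
\begin{equation}\label{eq.nand}
\sum_{g,g'\in\{0,1\}}e^{\frac{\pi\ii}{2}\left[r(g+g'-1)-g'\right]}
=\ii^{-r}(1+\ii^{r})(1+\ii^{r-1})
=\begin{cases}2-2\ii,& r\in\{0,1\},\\ 0,& r\in\{-2,-1,2\}.\end{cases}
\end{equation}
This uses at most six weights, all in $\frac{\pi\ii}{2}\mathbb Z$. Include one such factor for each gate. For each $(s,z)$, exactly one assignment of the gate outputs survives, namely the correct one, and it carries the constant $(2-2\ii)^G$.

The linear terms of $Q$ are added to the biases, and its constant term is an overall factor. For each wire $x$ in a term of degree $2$, introduce first-layer spins $g,\hat x$ and a second-layer spin $h$, with the factor
\begin{equation}
\sum_{g,h\in\{0,1\}}(-1)^{xg+gh+h\hat x}\,\ii^{\,x+g+h}=(2+2\ii)\,\delta_{x,\hat x}.
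\end{equation}
The identity is checked on the four values of $(x,\hat x)$. It uses three weights and makes $\hat x$ a first-layer copy of $x$. Each term $xx'$ of $Q$ can now be replaced by $\hat xx'$, which is an allowed weight.
\end{proof}

\subsection{Standard Circuits}

We use two published results.

\begin{theorem}[Ref.~\cite{AKS}; see also Corollary 13 of Ref.~\cite{KK}]\label{thm.sort}
A list of $R\ge2$ strings of $w$ bits can be sorted lexicographically by a circuit with $\cO(Rw\log R)$ gates.
\end{theorem}

We call the strings \emph{records}. To sort by a chosen key, we write that key first.

\begin{theorem}[Fast multipoint evaluation, Ref.~\cite{vzGG}]\label{thm.multi}
Over any commutative ring, a polynomial of degree less than $t$ can be evaluated at $t$ arbitrary points by a fixed sequence of $\cO(t\log^3(2t))$ additions, subtractions and multiplications.
\end{theorem}

The algorithm divides only by monic polynomials, so it needs no tests and the points need not be distinct. One operation in the field $\mathbb F_{2^\kappa}$ costs $\cO(\kappa^2)$ gates.

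\subsection{Tensors without Zero Entries}

We pad each index of a tensor with zero entries until its dimension is a power of two, and write it in binary. The tensor becomes a function $T(u)$ of a bit string. Choose $\Lambda>\max_u|T(u)|$ and put
\begin{equation}
\tilde T(u,0)=T(u)+\Lambda,\qquad \tilde T(u,1)=-\Lambda .
\end{equation}
Then $T(u)=\tilde T(u,0)+\tilde T(u,1)$, and $\tilde T$ has no zero entry. Write $\tilde T=e^{\theta}$, with any branch of the logarithm. A network of $N$ tensors, each equal to one of $T_1,\ldots,T_p$, thus has the wave function
\begin{equation}\label{eq.network}
\psi(s)=\sum_z\exp\Big(\sum_{x=1}^N\theta_{j(x)}(u_x)\Big).
\end{equation}
Here $j(x)$ labels the tensor at position $x$, and $z$ consists of the contracted bits and one extra bit for each $x$. Each $u_x$ is a list of bits of $s$ and $z$. By the rules above, it remains to find a gadget for $\exp\sum_{i=1}^t\theta(u_i)$, where $\theta:\{0,1\}^\kappa\to\mathbb C$ is arbitrary.

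\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thetheorem}{B.\arabic{theorem}}

\section{B. Exact RBM Representation for a Long Uniform MPS}

In this appendix, we prove Theorem~\ref{thm.uniform}. Circuits that count $\kappa$-bit strings with $\cO(\kappa^2)$ gates per string appear in Ref.~\cite{KK}, for lists of length at least $2^{10\kappa}$. We give a short version that works for shorter lists. For $\kappa=1$, the idea of putting the phases on the digits of the count is used in Ref.~\cite{GKW}.

\begin{lemma}\label{lem.count}
Let $1\le t\le K=2^\kappa$. There is a circuit with $\cO(K\kappa^2)$ gates and inputs $u_1,\ldots,u_t\in\{0,1\}^\kappa$ such that, for every $\theta$, the sum $\sum_i\theta(u_i)$ is an affine function of the wires.
\end{lemma}

\begin{proof}
Let $c_v$ be the number of $i$ with $u_i=v$. Sort the $t$ records $(u_i,0)$ together with the $K$ constant records $(v,1)$, which we call markers. The marker of $v$ arrives at position
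\begin{equation}
P_v=v+1+\sum_{v'\le v}c_{v'} .
\end{equation}
Append to each record of the sorted list its position, which is a constant of $\kappa+2$ bits. Sort again, with the markers first and in increasing order of $v$. The first $K$ records now contain the binary digits of $P_0,\ldots,P_{K-1}$ on fixed wires. With $P_{-1}=0$ we have
\begin{equation}
\sum_i\theta(u_i)=\sum_v(P_v-P_{v-1}-1)\,\theta(v),
\end{equation}
which is affine in these digits. Both sorts involve at most $2K$ records of $\cO(\kappa)$ bits, so Theorem~\ref{thm.sort} gives the bound.
\end{proof}

Cutting a longer list into batches of at most $K$ strings, we obtain for every $t$ a gadget for $\exp\sum_{i=1}^t\theta(u_i)$ with
\begin{equation}\label{eq.many}
X=Y=J=0,\qquad G=\cO\big(\kappa^2(t+K)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.uniform}]
Put $m=\lceil\log D\rceil$ and $\ell=\lceil m/(2n)\rceil$. Multiply the matrices over blocks of $\ell$ consecutive sites. This gives $\lfloor N/\ell\rfloor$ copies of one tensor, and at most one shorter block. Including the extra bit of Eq.~\eqref{eq.network}, the tensor of a full block has $\kappa=\ell n+2m+1$ binary indices. From $m/2\le\ell n\le m/2+n$ we get
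\begin{equation}
\kappa\le\tfrac52m+n+1,\qquad \frac{\kappa}{\ell}\le7n,\qquad K\le2d(2D)^{5/2}.
\end{equation}
Since $\ell\le m=\cO(\sqrt D)$, it follows that $\ell K=\cO(dD^3)=\cO(N)$.

Apply Lemma~\ref{lem.count} to consecutive batches of at most $K$ full blocks, and once more to the shorter block. The resulting gadget for $\psi$ has $Y=J=0$ and $X\le(m+1)\lceil N/\ell\rceil$. Its number of gates is
\begin{equation}
G=\cO\big(\kappa^2(N/\ell+K)\big)=\cO(N\kappa^2/\ell)=\cO\big(Nn(n+m)\big),
\end{equation}
and $X$ obeys the same bound. The circuit does not depend on the tensor. Lemma~\ref{lem.compile} gives the claims about $M$, $E$ and the weights.

Place the hidden spins of each batch among its own sites, and place the virtual bits shared by two batches at their common boundary. Every weight then has range at most $\ell K=\cO(dD^3)$. If $\ell K$ divides $N$, the RBM is also periodic with period $\ell K$.
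\end{proof}

\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\renewcommand{\thetheorem}{C.\arabic{theorem}}

\section{C. Exact RBM Representation for Networks of Any Size}

In this appendix, we prove Theorem~\ref{thm.general}. The steps are as follows.
\begin{enumerate}
\item Choose hash functions that separate every small set of strings (Lemma~\ref{lem.hash}).
\item Build a circuit that sends the strings to separate small tables (Lemma~\ref{lem.route}).
\item Represent one small table at square-root cost (Lemma~\ref{lem.table}).
\item Combine these into a bound for any tensor network (Theorem~\ref{thm.network}).
\end{enumerate}
Storing a table redundantly so that many requests go to different places is the idea of batch codes \cite{IKOS}. The row and column decomposition in the third step is the one behind square-root bounds on the numbers of AND gates and $T$ gates \cite{BPP,LKS}.

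\subsection{Separating the Strings}

Let $1\le t\le K/8$, and let $B=2^b$ satisfy $4t\le B<8t$. Identify $\{0,1\}^\kappa$ with $\mathbb F_K$ by choosing a basis. For a polynomial $P$ over $\mathbb F_K$, let $H_P(v)\in\{0,1\}^b$ be the first $b$ bits of $P(v)$. We call $H_P(v)$ the \emph{address} of $v$. A \emph{round} with $P$ acts on a set $S\subseteq\{0,1\}^\kappa$ by removing, for each address that occurs in $S$, the smallest element with that address.

\begin{lemma}\label{lem.hash}
There are polynomials $P_1,\ldots,P_r$ of degree less than $t$, with $r\le\kappa(\kappa+2)$, such that the rounds with $P_1,\ldots,P_r$ empty every set of at most $t$ elements.
\end{lemma}

\begin{proof}
Put $\rho=\kappa+2$. Choose $P_1,\ldots,P_\rho$ independently and uniformly among the polynomials of degree less than $t$. By interpolation, the addresses of any $t$ distinct strings are independent and uniform under each $P_j$.

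Fix $S$ with $|S|=e\in\{1,\ldots,t\}$, and fix $U\subseteq S$ with $|U|=\lceil e/2\rceil$. If all of $U$ survives the $\rho$ rounds, then under every $P_j$ each $v\in U$ has the same address as some smaller element of $S$. For each $j$, reveal the addresses of the elements of $S$ in increasing order of the elements. Conditionally on the earlier addresses, each of these coincidences has probability at most $t/B\le1/4$. Hence $U$ survives with probability at most $4^{-\rho|U|}\le2^{-\rho e}$.

There are at most $K^e2^e$ pairs $(S,U)$ with $|S|=e$, and
\begin{equation}
\sum_{e=1}^tK^e2^e2^{-\rho e}=\sum_{e=1}^t2^{-e}<1 .
\end{equation}
So there is one choice of $P_1,\ldots,P_\rho$ whose rounds leave at most half of every set of at most $t$ elements. Repeat this sequence $\lfloor\log t\rfloor+1\le\kappa$ times.
\end{proof}

Fix these polynomials. A \emph{slot} is a pair $\sigma=(j,\beta)$ for which the set $\cV_\sigma=\{v:H_{P_j}(v)=\beta\}$ is nonempty. For each $j$, at most $B$ such sets partition $\{0,1\}^\kappa$. By the Cauchy--Schwarz inequality,
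\begin{equation}\label{eq.slots}
\sum_\sigma|\cV_\sigma|=rK,\qquad \sum_\sigma\sqrt{|\cV_\sigma|}\le r\sqrt{BK}.
\end{equation}

\begin{lemma}\label{lem.route}
There is a circuit with $\cO(\kappa^7t)$ gates that computes from $u_1,\ldots,u_t$, for each slot $\sigma$, a string $v_\sigma\in\cV_\sigma$ and a $\kappa$-bit integer $c_\sigma\ge0$, such that for every $\theta$
\begin{equation}\label{eq.route}
\sum_{i=1}^t\theta(u_i)=\sum_\sigma c_\sigma\,\theta(v_\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Sort the $u_i$ and pass along the sorted list with a counter. This produces $t$ records $(v,c)$. The last record of each run of equal strings carries the length of the run, and the other records carry $c=0$. The cost is $\cO(t\kappa^2)$ gates. Now do the following for $j=1,\ldots,r$.
\begin{enumerate}
\item Append to each of the $t$ records its address $H_{P_j}(v)$. By Theorem~\ref{thm.multi} this costs $\cO(t\kappa^5)$ gates.
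\item For each slot $(j,\beta)$, add a constant record with some $v\in\cV_{(j,\beta)}$, count $0$ and address $\beta$. Give these records a distinguishing tag.
\item Sort by address. Within one address, put positive counts before zero counts, and then order by $v$. Flag the first record of each address by comparing it with its predecessor. There is exactly one flagged record for each slot $(j,\beta)$.
\item Sort a copy of the list with the flagged records first, in order of address. The flagged records arrive at fixed positions. They are the outputs $(v_\sigma,c_\sigma)$ for the slots $\sigma=(j,\beta)$.
\item In the original list, set the counts of the flagged records to zero. Sort by the tag and discard the added records.
\end{enumerate}
Steps 2--5 use three sorts of $\cO(t)$ records of $\cO(\kappa)$ bits, and cost $\cO(t\kappa^2)$ gates. The total is $\cO(rt\kappa^5)=\cO(t\kappa^7)$.

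The strings with positive count are distinct, and in iteration $j$ their set undergoes exactly the round with $P_j$. By Lemma~\ref{lem.hash}, none remains at the end. Each distinct input string is therefore output exactly once with its multiplicity, and all other outputs have count zero. This proves Eq.~\eqref{eq.route}.
\end{proof}

\subsection{Representing the Tables}

\begin{lemma}\label{lem.table}
Let $\cV\subseteq\{0,1\}^\kappa$ have $Z\ge1$ elements. For a string $v$ and a $\kappa$-bit integer $c$, put $\varphi(v,c)=e^{c\theta(v)}$ if $v\in\cV$, and $\varphi(v,c)=0$ otherwise. Then $\varphi$ has a gadget with $X,G,Y=\cO(\kappa\sqrt Z)$ and $J=\cO(\kappa Z)$.
\end{lemma}

\begin{proof}
Let $q$ be the least power of two with $q^2\ge Z$, so that $q<2\sqrt Z$. Put the elements of $\cV$ into distinct cells of a $q\times q$ array. If the cell $(\alpha,\beta)$ contains $v'$, define its label $y^{\alpha\beta}=(v',1)\in\{0,1\}^{\kappa+1}$ and its value $\theta_{\alpha\beta}=\theta(v')$. Empty cells have label $0$ and value $0$.

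The auxiliary bits are the binary digits of a row $\alpha_0$ and of a column $\beta_0$, together with $z_1,\ldots,z_{\kappa+1}$. Two decoders with $\cO(q)$ gates compute the bits $e_\alpha=\delta_{\alpha,\alpha_0}$ and $f_\beta=\delta_{\beta,\beta_0}$. Write $c=\sum_i2^ic_i$. Another $\cO(\kappa q)$ gates compute all products $[c_ie_\alpha]$ and $[z_je_\alpha]$, where a bracket denotes a single wire. With $y=(v,1)$, define
\begin{equation}
Q=\sum_{\alpha,\beta}\Big(\sum_{i=0}^{\kappa-1}2^i\theta_{\alpha\beta}[c_ie_\alpha]
+\pi\ii\sum_{j=1}^{\kappa+1}y^{\alpha\beta}_j[z_je_\alpha]\Big)f_\beta
+\pi\ii\sum_{j=1}^{\kappa+1}z_jy_j-(\kappa+1)\ln2 .
\end{equation}
This polynomial has $\cO(\kappa q^2)$ terms of degree $2$, on $\cO(\kappa q)$ wires. On the actual values of the wires,
\begin{equation}
e^Q=2^{-\kappa-1}\,e^{c\theta_{\alpha_0\beta_0}}\,(-1)^{z\cdot(y^{\alpha_0\beta_0}+y)} .
\end{equation}
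The sum over $z$ is $e^{c\theta_{\alpha_0\beta_0}}$ if $y^{\alpha_0\beta_0}=y$, and zero otherwise. Exactly one cell has label $y$ if $v\in\cV$, and no cell does if $v\notin\cV$. Summing over $\alpha_0,\beta_0$ gives $\varphi$.
\end{proof}

\begin{theorem}\label{thm.network}
Consider a network of $N$ tensors on any graph. Suppose that at most $p$ different tensors occur, each with at most $\kappa-1$ binary indices, and put $K=2^\kappa$. Its wave function is represented exactly by a 2-layer RBM with
\begin{equation}
M=\cO\big(\kappa^7N+\kappa^3\sqrt{pNK}\big),\qquad E=\cO\big(\kappa^7N+\kappa^3pK\big).
\end{equation}
\end{theorem}

\begin{proof}
Start from Eq.~\eqref{eq.network}, which has at most $\kappa N$ summed bits. By padding with constant bits, we may assume that every $u_x$ has length $\kappa$. Consider one table $\theta$ that occurs $t\ge1$ times. We claim that $\exp\sum_{i=1}^t\theta(u_i)$ has a gadget with
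\begin{equation}\label{eq.claim}
X+G+Y=\cO\big(\kappa^7t+\kappa^3\sqrt{tK}\big),\qquad J=\cO(\kappa^3K).
\end{equation}
For $t>K/8$ this follows from Eq.~\eqref{eq.many}. For $t\le K/8$, Lemma~\ref{lem.route} writes the function as $\prod_\sigma e^{c_\sigma\theta(v_\sigma)}$. Apply Lemma~\ref{lem.table} to each factor, with $\cV=\cV_\sigma$. Then Eq.~\eqref{eq.slots}, with $r=\cO(\kappa^2)$ and $B<8t$, gives Eq.~\eqref{eq.claim}.

Multiply the gadgets of the different tables. Their multiplicities satisfy $\sum_jt_j=N$, so $\sum_j\sqrt{t_jK}\le\sqrt{pNK}$. Lemma~\ref{lem.compile} gives the bound on $M$. It also gives the bound on $E$, because $\sqrt{pNK}\le N+pK$.
\end{proof}

For an MPS we take $\kappa=n+2\lceil\log D\rceil+1=\cO(\log(dD))$, so that $K\le8dD^2$. This proves Theorem~\ref{thm.general}.

\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
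\renewcommand{\thetheorem}{D.\arabic{theorem}}

\section{D. Lower Bounds on the Size of the RBM}

In this appendix, we prove Theorem~\ref{thm.lower}. The steps are as follows.
\begin{enumerate}
\item Obtain the term $N\log d$ from a Schmidt rank (Lemma~\ref{lem.rank}).
\item Bound the span of the amplitudes of any polynomial family of Boltzmann machine states (Lemma~\ref{lem.jets}).
\item Embed a product of large arbitrary tables into an MPS (Lemma~\ref{lem.embed}), and compare.
\end{enumerate}
Comparing numbers of monomials is a method of Shoup and Smolensky \cite{SS} and of Raz \cite{Raz} for arithmetic circuits. The amplitudes of a Boltzmann machine have high degree in the exponentiated weights, so we apply the comparison to their derivatives. We will repeatedly use that fixing some visible spins of an RBM gives a multiple of an RBM on the remaining ones.

\subsection{Two Constraints on Boltzmann Machines}

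\begin{lemma}\label{lem.rank}
Let $nN\ge3$. There is a uniform MPS of bond dimension $2$ that is approximable with $M$ hidden spins only if $M\ge nN/5$, and with $E$ weights only if $E\ge nN/5$.
\end{lemma}

\begin{proof}
Number the $nN$ visible spins around the ring and take the cluster state $\prod_j(-1)^{s_js_{j+1}}$. It equals $\Tr\prod_jC^{s_j}$ with $C^s_{\alpha\beta}=\delta_{\alpha,s}(-1)^{\alpha\beta}$, and grouping $n$ factors gives a uniform MPS. Put $w=\lfloor nN/3\rfloor\ge nN/5$. Set all spins to zero except $s_{3i-2}$ and $s_{3i-1}$ for $1\le i\le w$. What remains is $\prod_i(-1)^{s_{3i-2}s_{3i-1}}$. As a matrix with rows $(s_{3i-2})_i$ and columns $(s_{3i-1})_i$, it has rank $2^w$.

In an RBM, at most $\min(M,E)$ hidden spins are coupled to visible spins. When they are fixed, the dependence on the visible spins is a product. The rank is thus at most $2^{\min(M,E)}$, and this bound is preserved under limits.
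\end{proof}

\begin{lemma}\label{lem.jets}
For each $s\in\{0,1\}^V$, let $\Phi_s(\tau)$ be a complex polynomial of degree at most $t$ in variables $\tau=(\tau_1,\tau_2,\ldots,\tau_e)$. Let $R$ be the dimension of the linear span of these polynomials. Suppose that for every $\tau\in\mathbb C^e$, the function $s\mapsto\Phi_s(\tau)$ is a limit of functions $\sum_{h\in\{0,1\}^M}\exp Q(s,h)$, where $Q$ is a complex polynomial of degree at most $2$. Then
\begin{equation}\label{eq.jets}
R\le\binom{M+V+2t}{2t}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=(s,h)$. Let $I$ run over the sets of at most two spins, including the empty set, and put $\xi_I=\prod_{i\in I}\xi_i\in\{0,1\}$. The functions in the hypothesis form the image of the map
\begin{equation}
F_s(w)=\sum_h\Omega(s,h),\qquad \Omega(\xi)=\prod_Iw_I^{\xi_I},
\end{equation}
where all $w_I\ne0$.

We first choose weights that can be differentiated with respect to $\tau$. Let $\mathbb K$ be an algebraic closure of $\mathbb C(\tau)$. By continuity, a complex polynomial that vanishes on the image of $F$ vanishes at $\Phi(\tau)$ for all complex $\tau$, and hence identically in $\tau$. A polynomial relation among the $F_s$ with coefficients in $\mathbb K$ is a $\mathbb K$-linear combination of relations with complex coefficients, as one sees by expanding in a basis of $\mathbb K$ over $\mathbb C$. Therefore the point $\Phi\in\mathbb K^{2^V}$ lies in the Zariski closure of the image of $F$ over $\mathbb K$. It follows that there are nonzero formal Laurent series $w_I\in\mathbb K((\varepsilon))$ with
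\begin{equation}\label{eq.curve}
F_s(w)\in\Phi_s+\varepsilon\,\mathbb K[[\varepsilon]]\qquad\text{for all }s.
\end{equation}
This is the curve selection argument familiar from border rank \cite{BCS}. In detail, embed the domain of $F$ in a projective space. The closure of the graph of $F$ contains a point above $\Phi$, because projective space is complete. Take an irreducible curve in this closure that passes through the point and meets the graph, and expand the $w_I$ in a local parameter $\varepsilon$ of its normalization.

The derivations $\partial_j=\partial/\partial\tau_j$ extend to $\mathbb K$, which is algebraic over $\mathbb C(\tau)$ and has characteristic zero. Extend them to $\mathbb K((\varepsilon))$ coefficient by coefficient. Then
\begin{equation}
\partial_j\Omega(\xi)=\Omega(\xi)\sum_I\xi_I\,\frac{\partial_jw_I}{w_I}.
\end{equation}
By induction, for every multi-index $\alpha$ we have $\partial^\alpha\Omega(\xi)=\Omega(\xi)P_\alpha(\xi)$. Here $P_\alpha$ is a polynomial of degree at most $2|\alpha|$ with coefficients in $\mathbb K((\varepsilon))$. Each vector $(\partial^\alpha F_s(w))_s$ with $|\alpha|\le t$ is thus a linear combination of the vectors
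\begin{equation}
\Big(\sum_h\Omega(s,h)\,\xi^\gamma\Big)_s,\qquad|\gamma|\le2t .
\end{equation}
Their number is the right side of Eq.~\eqref{eq.jets}, which we call $R_0$. All minors of order $R_0+1$ of the matrix $(\partial^\alpha F_s(w))_{|\alpha|\le t,\,s}$ therefore vanish.

By Eq.~\eqref{eq.curve}, this matrix has entries in $\mathbb K[[\varepsilon]]$, and at $\varepsilon=0$ it becomes $(\partial^\alpha\Phi_s)$. So the same minors of $(\partial^\alpha\Phi_s)$ vanish as polynomials in $\tau$. At $\tau=0$, the entry $(\alpha,s)$ is $\alpha!$ times the coefficient of $\tau^\alpha$ in $\Phi_s$. Since $\deg\Phi_s\le t$, this last matrix has rank $R$. Hence $R\le R_0$.
\end{proof}

\subsection{A Hard Family of MPS}

\begin{lemma}\label{lem.embed}
For all $d$ and $D$ there are an integer $L\le4\log D$ and a power of two $K\ge\max(2,dD^2/1024)$ with the following property. Let $N\ge L$ and $t=\lfloor N/L\rfloor$. Let $\tau_1,\ldots,\tau_q$ be arbitrary complex functions on $\{0,1\}^{\log K}$, and let $j(1),\ldots,j(t)\in\{1,\ldots,q\}$. Then
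\begin{equation}\label{eq.family}
\Phi(u_1,\ldots,u_t)=\prod_{i=1}^t\tau_{j(i)}(u_i)
\end{equation}
is obtained from an MPS with parameters $N,d,D$ and at most $q$ different tensors by fixing some of its visible spins. The fixed spins and their values do not depend on the tables $\tau_j$.
\end{lemma}

\begin{proof}
If $D<32$, take product states, with $L=1$ and $K=d$. Otherwise put $\mu=\lfloor\log D\rfloor-4\ge1$, $\ell=\lceil\mu/n\rceil$ and $K=d\,4^\mu>dD^2/1024$. Regard the states of a site as symbols $0,1,\ldots,d-1$. Write $u=(x,\sigma,y)$, where $x,y\in\{0,1\}^\mu$ and $\sigma$ is a symbol. Pad $x$ and $y$ with zero bits and cut them into symbols $x_1,\ldots,x_\ell$ and $y_1,\ldots,y_\ell$. Each of these symbols contains at least one bit of $x$ or $y$. Encode $u$ by the \emph{block}
\begin{equation}
\underbrace{1\;1\;0\;x_1\;0\;\cdots\;x_\ell\;0}_{\text{left word of }x}\;\;\sigma\;\;
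\underbrace{0\;y_1\;0\;\cdots\;y_\ell\;0}_{\text{right word of }y}.
\end{equation}
Its length is $L=4\ell+5\le4\log D$.

Define a directed graph with labeled edges. Its vertices are a root, the nonempty prefixes of left words and, separately, the nonempty suffixes of right words. The root serves as both the empty prefix and the empty suffix. The edges are as follows.
\begin{enumerate}
\item An edge with label $a$ leads from the prefix $w$ to the prefix $wa$.
\item An edge with label $\sigma$ leads from the full left word of $x$ to the full right word of $y$, for all $x,\sigma,y$.
\item An edge with label $a$ leads from the suffix $aw$ to the suffix $w$.
\item The root has a loop with label $0$.
\end{enumerate}
The numbers of possible strings $(x_1,\ldots,x_i)$, for $i=1,\ldots,\ell$, are distinct powers of two not exceeding $2^\mu$. Their sum is less than $2^{\mu+1}$, and the same holds for the strings $(y_i,\ldots,y_\ell)$. The graph therefore has at most $(4+4\cdot2^\mu)+(1+4\cdot2^\mu)\le16\cdot2^\mu\le D$ vertices.

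For the table $\tau_j$, give the edges of the second kind the weights $\tau_j(x,\sigma,y)$, and give all other edges weight $1$. Let $A_{(j)}^a$ be the weighted adjacency matrix of the edges with label $a$, padded with zeros to size $D\times D$. Use $A_{(j(i))}$ on the $i$-th group of $L$ sites, and $A_{(1)}$ on the last $N-tL$ sites.

The trace in Eq.~\eqref{eq.MPS} is the sum of the weights of the closed walks that spell $S_1\cdots S_N$. Every closed walk visits the root, and spells a cyclic concatenation of blocks and single zeros. In such a word, two adjacent nonzero symbols occur exactly at the beginning of a block. The word thus determines the walk. In particular, the blocks of $u_1,\ldots,u_t$ followed by $N-tL$ zeros are spelled by exactly one closed walk, and its weight is Eq.~\eqref{eq.family}. We fix all visible spins other than the bits of the $u_i$ to their values in this word.
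\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Take $L$, $K$ and $t$ from Lemma~\ref{lem.embed}, and put $q=\min(p,t)$. Since $N\ge4\log D\ge L$, we have
\begin{equation}\label{eq.tq}
t\ge\frac{N}{2L}\ge\frac\nu8,\qquad q\ge\frac{p'}8 .
\end{equation}
Use the $j$-th table $t_j$ times, where $\sum_jt_j=t$ and $1\le t_j\le\lceil t/q\rceil\le2t/q$. The family in Eq.~\eqref{eq.family} has $V\le nN$ visible spins.

\emph{Hidden spins.} By hypothesis, every member of the family is approximable with $M$ hidden spins. An RBM with fewer hidden spins can be padded with isolated ones, and an overall factor can be absorbed into $Q$. So Lemma~\ref{lem.jets} applies, with the $qK$ table entries as variables. The amplitudes are exactly the monomials that have degree $t_j$ in the entries of $\tau_j$ for each $j$. Therefore
\begin{equation}
\Big(\frac{qK}{2t}\Big)^{t}\le\prod_j\Big(\frac K{t_j}\Big)^{t_j}\le\prod_j\binom{K+t_j-1}{t_j}=R
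\le\binom{M+V+2t}{2t}\le\Big(\frac{3(M+V+2t)}{2t}\Big)^{2t}.
\end{equation}
Taking the $2t$-th root gives $M+V+2t\ge\frac13\sqrt{2tqK}$. By Lemma~\ref{lem.rank}, $M\ge nN/5$, so $V+2t\le3nN\le15M$. Hence
\begin{equation}
M\ge\max\Big(\frac{nN}5,\;\frac{\sqrt{2tqK}}{48}\Big).
\end{equation}
Together with Eq.~\eqref{eq.tq} and $K\ge dD^2/1024$, this proves Eq.~\eqref{eq.lowerM}.

\emph{Weights.} Isolated hidden spins contribute only an overall factor. After removing them, an RBM with at most $E$ weights has at most $2E$ hidden spins, so only finitely many graphs occur. For each graph, the wave function is a polynomial in at most $3E+nN+1$ parameters: the exponentiated weights, the exponentiated biases and the overall factor. All approximable functions thus lie in an algebraic set of dimension at most $3E+nN+1$. This remains true after visible spins are fixed.

On the other hand, the family in Eq.~\eqref{eq.family} has dimension at least $q(K-1)\ge qK/2$. Indeed, ratios of its amplitudes recover all the quotients $\tau_j(u)/\tau_j(0)$. So $3E+nN+1\ge qK/2$. By Lemma~\ref{lem.rank}, $E\ge nN/5$, which gives $nN+1\le10E$ and hence $E\ge qK/26$. These two bounds on $E$ prove Eq.~\eqref{eq.lowerE}.
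\end{proof}

\end{document}
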